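# The Limits of Class-Wise Denoising under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Class-Wise Denoising (CWD) estimates the clean data centroid by treating the noisy classes one at a time, and is presented as unbiased. We show that it is biased, and we ask how far any class-wise method can reduce the bias. The noise is known and class-conditional, with $C$ classes and flip rates at most $\eta<1/2$. Put $\rho=\eta/(1-\eta)$. We prove three limits. 1) Suppose the correction matrix is a sum of terms that each use the outgoing flip rates of at most $k$ classes, as CWD does with $k=1$. For $C\ge4k+4$, the least worst-case relative bias is exactly $\rho^{k+1}$. For suitable $C$, terms that are arbitrary functions of the sample gain at most a factor of three. 2) Suppose a method makes $p$ passes over the classes in prescribed orders, stores $O(C)$ vectors, and updates them linearly using only the current class's outgoing rates. As $C\to\infty$, the least worst-case relative bias lies between $\rho^{2p+1}-o(1)$ and $\rho^{p+1}$. 3) Suppose virtual label sets are chained, with one class corrupted at each step. For pair flipping with $C\ge3$, every such chain misses the noise of some class by at least $(1-\sqrt{1-\eta})^2$ in total variation. This is sharp as $C\to\infty$.

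**Index Terms**—Label noise, Centroid estimation, Bias, Lower bounds, Stochastic matrices.

## 1 Introduction

Corrupted labels distort the empirical risk on which a classifier is trained. The usual remedies are to select reliable examples, to adopt a robust loss, or to correct the loss using the label flip rates [1], [2].

Within the last family, one line of work uses losses that depend on the labels only through the data centroid [3], [4]. Correcting the loss then amounts to estimating the clean centroid. Later work extends this approach to per-class statistics [5].

Gong *et al.* [6] proposed to carry out the estimation class by class. Their Class-Wise Denoising (CWD) builds one virtual auxiliary set per class and adds up the resulting corrections. They state that the estimator is unbiased, often has reduced variance, and gives excess risk $\mathcal O(1/\sqrt n)$. They also ask whether a better estimator exists.

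Section 3 shows that CWD is biased. The bias can be removed by inverting the whole label flip matrix [2], but this treats all classes jointly. We therefore study how far the class-wise principle itself can be taken. We allow it to be strengthened by larger groups of classes, by repeated passes with memory, or by chaining the auxiliary sets.

The closest earlier results come from outside label-noise learning. Our first lower bound hides a parity in a path with two rails, a device used in quantum query complexity [7]. The second uses the rank method for branching programs [8], with a halving argument in the style of [9]. Chains of auxiliary sets correspond to products of elementary stochastic matrices, which are studied in the Markov embedding problem [10], [11], [12], [13]. That pair flipping has no exact factorization of this kind follows from the theory of prime nonnegative matrices [14]. We determine, asymptotically in $C$, its distance from all such products. To our knowledge, neither this distance nor the optimal bias of class-wise correction was known.

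Our contributions are as follows.

1) We find the exact worst-case bias of additive class-wise corrections, given enough classes. The lower bound extends, up to an explicit factor, to nonlinear estimators, and it gives an excess risk that does not vanish with $n$ (Theorems 1 and 2).
2) We prove a tradeoff between passes, memory and bias for linear class-wise methods as $C\to\infty$. It is tight up to a constant factor in the exponent (Theorem 3).
3) We bound the error of chains of any length. We obtain asymptotically sharp constants for pair flipping, and the sharp small-noise constant for the worst-case prior-weighted error (Theorems 4–6).

## 2 Centroid Bias under Noisy Labels

Let $X\in\mathbb R^d$ satisfy $\|X\|_2\le1$. Let $Y,\widetilde Y\in\{\mathbf e_1,\dots,\mathbf e_C\}$ be its clean and noisy labels. Given $Y$, the noisy label is independent of $X$. Table 1 lists the notation.

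TABLE 1: Main notation.

| Notation | Meaning |
|---|---|
| $T$ | Label flip matrix, $T_{ij}=P(\widetilde Y=\mathbf e_j\mid Y=\mathbf e_i)$ |
| $\mathcal T_\eta$ | Flip matrices with all $T_{ii}\ge1-\eta$, where $0<\eta<1/2$ |
| $\rho$ | $\eta/(1-\eta)$ |
| $\pi$ | Class priors, positive and given to the estimator |
| $\mu$ | Clean centroid $\mathbb E[XY^\top]$ |
| $\hat\mu(\widetilde S)$ | Centroid $\frac1n\sum_i\mathbf x_i\widetilde{\mathbf y}_i^\top$ of the i.i.d. noisy sample $\widetilde S$ |

*Pair flipping* is the noise $T=(1-\eta)I+\eta\Pi$, where $\Pi$ sends class $i$ to class $i+1$ modulo $C$.

The squared-loss risk of a linear classifier is
$$\mathcal R(\mathbf W)=1+\mathbb E\|\mathbf W^\top X\|_2^2-2\langle\mathbf W,\mu\rangle. \tag{1}$$
We measure centroids by $\|\mu\|=\sum_c\|\mu\mathbf e_c\|_2$, so $\|\mu\|\le1$. For a square matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum. Every $T\in\mathcal T_\eta$ satisfies $\|T^{-1}\|_\infty\le1/(1-2\eta)$, by diagonal dominance.

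A *correction* is a matrix $G=G(T,\pi)$, used through the estimator $\hat\mu(\widetilde S)G$. This estimator has mean $\mu TG$, so its *relative bias* is
$$\beta(G,T)=\sup_{\mu\neq0}\frac{\|\mu TG-\mu\|}{\|\mu\|}=\|TG-I\|_\infty. \tag{2}$$
Under any priors, the supremum is attained by features that vanish outside one class.

## 3 Class-Wise Centroid Estimators

CWD uses $G=\sum_c\mathbf M_c^\dagger-(C-1)I$. Substituting Eqs. (21)–(27) of [6] into the definition of $\mathbf M_c$ gives
$$\mathbf M_c=I-\pi_c\sum_{j\ne c}T_{cj}(\mathbf e_c-\mathbf e_j)(\mathbf e_c-\mathbf e_j)^\top. \tag{3}$$

Consider pair flipping with equal priors and even $C$. Then $G=I+\frac{\eta}{C-2\eta}(2I-\Pi-\Pi^\top)$. If $X=(-1)^c$ in class $c$, then $\mu\Pi=\mu\Pi^\top=-\mu$, and hence
$$\mathbb E[\hat\mu(\widetilde S)G]=\left(1-\frac{2\eta(C-2+2\eta)}{C-2\eta}\right)\mu. \tag{4}$$
For $C=2$, the binary estimator of [6] has the same bias. The discrepancy arises in Eqs. (10), (14) and (29) of [6], which average over a label that has already been conditioned on. As $C$ grows, the relative bias in (4) tends to $2\eta$, which is the bias with no correction at all.

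By (3), each term of CWD uses only one row of $T$. The following two families generalize this property.

**Additive corrections.** A correction has *order $k$* if
$$G=\sum_{J\subseteq\{1,\dots,C\},\ |J|\le k}G_J,$$
where $G_J$ is an arbitrary function of $\pi$ and the rows of $T$ indexed by $J$. It has *two-sided order $k$* if $G_J$ may also use the columns indexed by $J$. We call $m=k$, respectively $m=2k$, its *reach*. CWD has order one, and a product of $k$ corrections of order one has order $k$.

More generally, an *additive estimator* is a sum $\sum_{|J|\le k}F_J$, where $F_J$ is an arbitrary function of the same information and of the entire noisy sample. Its reach is defined in the same way.

**Multi-pass corrections.** A *$p$-pass correction with memory $w$* has the form
$$G=B_0B_1\cdots B_{pC}B_{pC+1}. \tag{5}$$
Each pass visits every class once, in an order that does not depend on $T$. The orders may differ between passes. The matrix $B_t\in\mathbb R^{w\times w}$ is an arbitrary function of the row of $T$ visited at time $t$. The matrices $B_0\in\mathbb R^{C\times w}$ and $B_{pC+1}\in\mathbb R^{w\times C}$ do not depend on $T$. All factors may depend on $\pi$.

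Such a method stores $w$ feature vectors and updates them linearly. CWD needs one pass and $w=2C$. Jacobi, Gauss–Seidel and cyclic coordinate descent with prescribed step sizes also have this form.

**A benchmark correction.** Write $T=(1-\eta)(I+\rho P)$, where $P$ is stochastic. The truncated Neumann series
$$G_m=\frac1{1-\eta}\sum_{j=0}^m(-\rho P)^j\quad\text{satisfies}\quad TG_m-I=-(-\rho P)^{m+1}. \tag{6}$$
Thus $\beta(G_m,T)=\rho^{m+1}$.

Each entry of $P^j$ is a sum over walks of length $j$. The weight of such a walk is determined by at most $j$ rows. It is also determined by the rows and columns of at most $\lceil j/2\rceil$ classes. Hence $G_k$ has order $k$, and $G_{2k}$ has two-sided order $k$.

## 4 Theoretical Analyses

Section 4.1 shows that (6) is optimal among additive corrections. Section 4.2 treats nonlinear estimators and the excess risk, and Section 4.3 treats repeated passes. All proofs are in the **supplementary material** after the references.

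### 4.1 Exact Bias

**Theorem 1.** *Let $k\ge1$, and consider the corrections of order $k$, or of two-sided order $k$. Let $m$ be their reach. If $C\ge4m+4$, then for any priors,*
$$\min_G\ \sup_{T\in\mathcal T_\eta}\beta(G,T)=\left(\frac{\eta}{1-\eta}\right)^{m+1}.$$

With at least eight classes, no redesign of the terms of CWD can therefore bring the worst-case bias below $\rho^2$. The hard instances are simple: each class flips to at most one other class.

### 4.2 Performance Lower Bound

A nonlinear term might try to learn the other flip rates from the sample. The next theorem limits this possibility.

**Theorem 2.** *Let $C=2L$, and let $h$ divide $L$, with $L\ge2m+h+1$. For every sample size $n$ and every additive estimator $\tilde\mu$ of reach $m$, there are $T\in\mathcal T_\eta$ and a clean distribution, with equal priors and $X\in\{-1,1\}$, such that*
$$\|\mathbb E\tilde\mu-\mu\|\ge\gamma_h\,\rho^{m+1},\qquad \gamma_h=\frac{(1-\rho^h)^2}{h(1-\rho)}.$$
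*The minimizer of the empirical version of (1), with $\tilde\mu$ in place of $\mu$, has expected excess risk at least $\gamma_h^2\rho^{2m+2}/C$. Moreover, $\gamma_1=1-\rho$, and $\gamma_h\ge1/3$ for $h=\lceil1/(1-\rho)\rceil$.*

Taking $h=1$ covers every even $C\ge4m+4$. For these $C$, no additive estimator gives this risk minimizer a distribution-free $\mathcal O(1/\sqrt n)$ excess-risk bound.

### 4.3 Passes and Memory

**Theorem 3.** *Fix $\eta$ and positive integers $p,m$. Let $C\to\infty$, with $w^{2p-1}=o(C^m)$. Every sequence of $p$-pass corrections with memory $w$ satisfies*
$$\liminf_{C\to\infty}\ \sup_{T\in\mathcal T_\eta}\beta(G,T)\ge\rho^{m+1}.$$
*Conversely, $p$ passes achieve relative bias $\rho^{p+1}$ with memory $3C$. For each fixed integer $q\ge1$, they achieve $\rho^{pq+1}$ with memory $O(C^{q+1})$.*

With memory $3C\le w=O(C)$, the optimum thus lies between $\rho^{2p+1}-o(1)$ and $\rho^{p+1}$. With memory $O(C^{q+1})$, taking $m=(q+1)(2p-1)+1$ gives a lower bound of $\rho^{4pq}-o(1)$. In particular, polynomial memory and a fixed number of passes cannot make the bias vanish.

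## 5 Extension to Chains of Auxiliary Sets

We now let every step depend on all of $T$. We require only that the auxiliary sets be label sets, each obtained from the previous one by corrupting a single class.

A *step* is an invertible stochastic matrix that differs from $I$ in at most one row. This is the form of Eq. (28) in [6]. A *chain* is a finite product $A=A_1\cdots A_K$ of steps. Undoing them one by one gives the correction $A^{-1}$.

The error of a chain on class $i$ is the total variation distance
$$\operatorname{err}_i(A)=\tfrac12\sum_j|A_{ij}-T_{ij}|.$$
Put $\operatorname{err}(A)=\max_i\operatorname{err}_i(A)$. Since $T-A=(TA^{-1}-I)A$, we have
$$2\operatorname{err}(A)\le\beta(A^{-1},T)\le2\|A^{-1}\|_\infty\operatorname{err}(A). \tag{7}$$

**Theorem 4.** *Suppose some class has flip rate at least $\delta>0$. Suppose also that $\sum_{c:\,T_{ic}=0}T_{jc}\ge\delta$ for all $i\ne j$. Then every chain has $\operatorname{err}(A)\ge\delta^2/4$.*

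For pair flipping with $C\ge3$, this applies with $\delta=\eta$. A finer argument gives the sharp value.

**Theorem 5.** *For pair flipping with $C\ge3$, let $e_C(\eta)$ be the infimum of $\operatorname{err}(A)$ over chains of all lengths. Then*
$$\big(1-\sqrt{1-\eta}\big)^2\le e_C(\eta)\le\big(1-\sqrt{1-\eta}\big)^2+\frac{\eta^2}{C-1}. \tag{8}$$
*A chain of $2C-2$ steps satisfies the upper bound. For fixed $C$,*
$$\lim_{\eta\to0}\frac{e_C(\eta)}{\eta^2}=\frac1{4\cos^2(\pi/(C+2))}. \tag{9}$$

The constant in (9) comes from the known extremal theorem on nontransitive dice [15], [16]. By (7), the least relative bias has twice this constant.

The embeddable stochastic matrices are the invertible limits of chains [11]. Thus (8) and (9) also describe the distance from pair flipping to the transition matrices of time-inhomogeneous continuous-time Markov chains on $C$ states.

For general noise, two sweeps through the classes suffice to reach the optimal small-noise constant for the worst-case prior-weighted error.

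**Theorem 6.** *For every $C$, $T\in\mathcal T_\eta$ and $\pi$, some chain of at most $2C-2$ steps satisfies*
$$\sum_i\pi_i\operatorname{err}_i(A)\le\frac{\eta^2}{3(1-2\eta)}.$$
*For $C=2$, this chain is exact. For three-class pair flipping with equal priors, every chain has $\sum_i\pi_i\operatorname{err}_i(A)\ge\eta^2(1-\eta)^2/3$.*

The construction is an incomplete triangular factorization, in the spirit of [17], with the classes in random order.

## 6 Numerical Illustration

Table 2 evaluates our formulas for the pair flipping noise that [6] applies to CIFAR-100. No experiments are involved.

TABLE 2: Relative bias under pair flipping with 100 equally likely classes.

| Correction | $\eta=0.2$ | $\eta=0.4$ |
|---|---|---|
| None | 0.400 | 0.800 |
| CWD | at least 0.395 | at least 0.796 |
| $G_1$ (minimax at order one) | 0.063 | 0.444 |
| $G_2$ (minimax at two-sided order one) | 0.016 | 0.296 |
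| Infimum over chains | 0.022 to 0.039 | 0.101 to 0.525 |

## 7 Conclusion and Future Work

The bias of CWD can be reduced substantially by class-wise methods. With sufficiently many classes, however, none of the three families studied here removes it.

Two gaps remain. 1) For $p$ passes with linear memory, the optimal exponent is only located between $p+1$ and $2p+1$. 2) For chains under pair flipping, we determine the error as $C\to\infty$ for every $\eta<1/2$, but the relative bias only as $\eta\to0$.

## Supplementary Material

### A. Proof of Theorem 1

The upper bound is (6). For the lower bound, we construct a random flip matrix.

Name $2L$ of the classes $(l,s)$, with $l\in\mathbb Z_L$ and $s=\pm1$. Leave all other classes clean. Draw independent uniform signs $\epsilon_l$, and put $\xi_l=\epsilon_l\epsilon_{l+1}$. Class $(l,s)$ flips to $(l+1,-\xi_ls)$ with probability $\eta$.

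Define the row vectors $u_l=(\mathbf e_{(l,1)}-\mathbf e_{(l,-1)})^\top$ and $v_l=\epsilon_lu_l$. Then
$$v_lT=(1-\eta)(v_l-\rho v_{l+1}). \tag{10}$$
Each row and each column of $T$ depends on at most one $\xi_l$. So each term of a correction of reach $m$ depends on at most $m$ of them.

**Lemma 7.** *Let $f$ be a sum of functions that each depend on at most $m$ of the $\xi_l$. If $a$ and $b$ have cyclic distance greater than $m$, then $\mathbb E[f\epsilon_a\epsilon_b]=0$.*

*Proof.* Consider one summand, and regard $\xi_l$ as the edge $\{l,l+1\}$. Each of the two arcs from $a$ to $b$ contains an edge that the summand does not use. Cut these two edges and negate all $\epsilon_l$ on the piece containing $a$. This preserves the summand and the law of $\epsilon$, and it negates $\epsilon_a\epsilon_b$. ∎

Take $L=2m+2$. For a matrix $F$ depending on $T$, write $[F]_{ab}=\frac12\mathbb E[v_aFv_b^\top]$. The $v_b$ have disjoint supports, each with two entries $\pm1$. Therefore
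$$[I]_{ab}=\mathbf 1\{a=b\},\qquad\sum_b|[F]_{ab}|\le\sup_T\|F\|_\infty. \tag{11}$$
For $b=a+m+1$, Eq. (10) gives the telescoping identity
$$\sum_{j=0}^{2m+1}\rho^j[TG]_{a+j,b}=(1-\eta)\big([G]_{ab}-\rho^{2m+2}[G]_{a+2m+2,b}\big). \tag{12}$$
The right side is zero by Lemma 7. With $R=TG-I$, we obtain
$$\sum_{j=0}^{2m+1}\rho^j[R]_{a+j,b}=-\rho^{m+1}.$$
Since $\rho<1$, every column of the $L\times L$ matrix $[R]$ has absolute sum at least $\rho^{m+1}$. So does some row, and (11) completes the proof. ∎

### B. Proof of Theorem 2

Use the same random flip matrix, now on all $C=2L$ classes. Put $g_l=1-\rho^h$ if $h$ divides $l$, and $g_l=0$ otherwise. Define
$$\theta_b=\sum_{j\ge0}\rho^j\epsilon_b\epsilon_{b-j}\,g_{b-j}.$$
Then $|\theta_b|\le1$. Take equal priors, and let $X\in\{-1,1\}$ have mean $s\theta_b$ in class $(b,s)$. By (10),
$$\mu=\frac1C\sum_b\theta_bu_b,\qquad\mu T=\frac{1-\eta}C\sum_bg_bu_b.$$

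The noisy label is uniform, so $P(X=x,\widetilde Y=\mathbf e_c)=\frac12(1/C+x(\mu T)_c)$. Hence the law of the noisy sample does not depend on $\epsilon$. It follows that Lemma 7 applies to each entry of $f=\mathbb E[\tilde\mu\mid\epsilon]$.

For each $b$, let $j_b\in\{m+1,\dots,m+h\}$ be such that $h$ divides $b-j_b$. Since $L\ge2m+h+1$, the indices $b$ and $b-j_b$ have cyclic distance greater than $m$. Using $\mu u_b^\top=\theta_b/L$, we get
$$\mathbb E\|f-\mu\|\ge\sum_b\mathbb E\big[(\mu-f)u_b^\top\epsilon_b\epsilon_{b-j_b}\big]\ge\frac{1-\rho^h}{L}\sum_b\rho^{j_b}=\gamma_h\rho^{m+1}.$$
Fix an $\epsilon$ for which $\|f-\mu\|$ is at least this large.

Since $X^2=1$, the estimated risk is minimized at $\mathbf W=\tilde\mu$, whose excess risk is $\|\tilde\mu-\mu\|_2^2$. Its expectation is at least $\|f-\mu\|^2/C$, by the Jensen and Cauchy–Schwarz inequalities.

Finally, let $h=\lceil1/(1-\rho)\rceil$ and $x=h(1-\rho)\in[1,2]$. Concavity gives $1-\rho^h\ge1-e^{-x}\ge0.4+0.23x$. By the AM–GM inequality, $\gamma_h\ge4(0.4)(0.23)>1/3$. ∎

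### C. Proof of Theorem 3

**Upper bounds.** Let $Z$ be a stored $d\times C$ matrix. One pass computes $ZP$: when class $c$ is visited, add column $c$ of $Z$ times row $c$ of $P$. Storing $Z$, $ZP$ and a running sum implements $G_p$ with memory $3C$.

For the second bound, also keep one vector for each walk $(c_0,\dots,c_j)$ with $1\le j\le q$. Initialize it to column $c_0$ of $Z$. When class $c$ is visited, multiply it by $\prod_{r<j:\,c_r=c}P_{c_rc_{r+1}}$. After the pass, summing by length and endpoint gives $ZP,\dots,ZP^q$. Thus $p$ passes implement $G_{pq}$.

**Separating the classes.** For the lower bound we may assume $\sup_T\beta(G,T)\le1$. Then $\|G\|_\infty\le\Lambda:=2/(1-2\eta)$.

Split the classes into the two halves of the first pass. In each later pass, stop as soon as at least half of one of the two current sets has been visited. Keep the visited part of that set and the unvisited part of the other. Each set retains at least half of its members. We end with two disjoint sets of size $\Theta(C)$ such that, in every pass, one is visited entirely before the other.

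**The random flip matrix.** Fix $L>2m+1$. Choose disjoint layers $0,\dots,L$, each with $2\nu$ classes, where $\nu=\Theta(C)$. Take the even layers from one set and the odd layers from the other. Name their classes $(l,x,s)$, with $1\le x\le\nu$ and $s=\pm1$.

Draw independent uniform signed permutation matrices $S_0,\dots,S_{L-1}$ of size $\nu$. For $l<L$, class $(l,x,s)$ flips with probability $\eta$ to $(l+1,y,-sS_l(x,y))$, where $S_l(x,y)\ne0$. All other classes are clean.

Let $U_l$ have the rows $(\mathbf e_{(l,x,1)}-\mathbf e_{(l,x,-1)})^\top$, and put $V_l=S_0\cdots S_{l-1}U_l$. Then $V_lT=(1-\eta)(V_l-\rho V_{l+1})$ for $l<L$. Now define
$$[F]_{ab}=\frac1{2\nu}\,\mathbb E\operatorname{tr}(V_aFV_b^\top).$$
As before, (11) holds, and (12) holds for $0\le a\le L-2m-2$. We claim that
$$|[G]_{ab}|\le\Lambda\sqrt{w^{2p-1}/\nu^m}=o(1)\qquad\text{if }|a-b|=m+1. \tag{13}$$

**Proof of (13).** Suppose $a<b$. The other case follows by transposing $H$ below. Put $H=U_aGU_b^\top$ and $Q=S_a\cdots S_{b-1}$. Then
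$$2\nu[G]_{ab}=\sum_{x,y}\mathbb E[H_{xy}Q_{xy}],\qquad\|H\|_F^2\le4\Lambda^2\nu.$$
Let $\alpha$ and $\alpha'$ collect the $S_l$ with even and odd $l$, respectively. View each function of $(\alpha,\alpha')$ as the kernel of an operator between the two $L^2$ spaces.

By the choice of layers, the product (5) splits into at most $2p$ consecutive blocks, each depending on only one of $\alpha,\alpha'$. Expanding at the block boundaries shows that the kernel $H_{xy}$ has rank at most $w^{2p-1}$. Its nuclear norm is therefore at most $(w^{2p-1}\mathbb EH_{xy}^2)^{1/2}$.

Next expand the product $Q$ over its $m$ intermediate indices:
$$Q_{xy}=\sum_{z\in\{1,\dots,\nu\}^m}\phi_z(\alpha)\,\psi_z(\alpha').$$
Here $\phi_z$ collects the even factors and $\psi_z$ the odd ones. Distinct entries of a uniform signed permutation matrix are orthogonal in $L^2$, and each has second moment $1/\nu$. Every intermediate index occurs in one even factor and one odd factor. So both families are orthogonal, with $\|\phi_z\|_2\|\psi_z\|_2=\nu^{-(m+1)/2}$. This is therefore the operator norm of the kernel $Q_{xy}$.

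By duality of the two norms and the Cauchy–Schwarz inequality,
$$2\nu\,|[G]_{ab}|\le\sqrt{w^{2p-1}}\ \nu^{-(m+1)/2}\cdot\nu\cdot(4\Lambda^2\nu)^{1/2}.$$
This is (13).

**Conclusion.** Let $R=TG-I$. By (12) and (13), each of the $L-2m-1$ columns $b=m+1,\dots,L-m-1$ of $[R]$ has absolute sum at least $\rho^{m+1}-o(1)$. There are $L+1$ rows, so (11) gives
$$\sup_T\beta(G,T)\ge\frac{L-2m-1}{L+1}\,\rho^{m+1}-o(1).$$
Let $C\to\infty$ and then $L\to\infty$. ∎

### D. Proof of Theorem 4

We first note that a chain can be cut continuously. A step $I+D$ with flip rate $a<1$ satisfies $D^2=-aD$. Hence, for $0\le\lambda\le1$,
$$I+D=(I+\lambda D)\Big(I+\frac{1-\lambda}{1-a\lambda}D\Big).$$
So every chain has a continuous path of stochastic factorizations $A=MN$, running from $(M,N)=(I,A)$ to $(A,I)$.

Suppose $e=\operatorname{err}(A)<\delta^2/4$. Along the path, $\max_j(1-M_{jj})$ moves from $0$ to at least $\delta-e$. Choose a point where it equals $r=\delta/2$, and let $i$ attain the maximum.

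Let $Z=\{c:T_{ic}>0\}$, and write $A_j(Z)$ for the mass that row $j$ of $A$ puts on $Z$. For $j\ne i$,
$$(1-r)N_j(Z)\le A_j(Z)\le1-\delta+e.$$
Row $i$ of $M$ puts mass $r$ on these classes $j$. Therefore
$$e\ge A_i(Z^c)\ge r\Big(1-\frac{1-\delta+e}{1-r}\Big).$$
Rearranging gives $e\ge r(\delta-r)=\delta^2/4$, a contradiction. ∎

### E. Proof of Theorem 5

Put $t=1-\sqrt{1-\eta}$, so $t<1/3$ and $\eta=2t-t^2$. Class indices are taken modulo $C$.

**Lower bound in (8).** Suppose $\operatorname{err}(A)<t^2$. Along the path $A=MN$ from Section D, define
$$a_j=1-N_{jj}-N_{j,j-1},\qquad b_j=1-N_{jj}-N_{j,j+1}.$$
These vanish at $N=I$. At $N=A$, we have $a_j\ge\eta-t^2>t$. Choose a point where $\max_j\max(a_j,b_j)=t$. Since $C\ge3$, at this point every $j$ satisfies
$$N_{j,j+1}\le t,\qquad N_{j,j-1}\le t,\qquad N_{jj}\ge1-2t>t.$$

Suppose first that $a_{i+1}=t$. Let $\psi_{i+1}=0$, $\psi_i=t/(1-t)$, and $\psi_j=1$ otherwise. Then

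- $(N\psi)_{i+1}\ge a_{i+1}=t$;
- $(N\psi)_i\ge\psi_i(1-N_{i,i+1})\ge t$;
- $(N\psi)_j\ge N_{jj}>t$ for every other $j$.

As $M$ is stochastic, $(A\psi)_i\ge t$. However, $(T\psi)_i=(1-\eta)t/(1-t)=t-t^2$. Since $0\le\psi\le1$, this gives $\operatorname{err}_i(A)\ge t^2$, a contradiction.

If instead $b_i=t$, exchange the values of $\psi_i$ and $\psi_{i+1}$. The same reasoning gives $(A\psi)_i\ge t$, whereas $(T\psi)_i=\eta t/(1-t)\le t-t^2$. This is again a contradiction.

**Upper bound in (8).** For $1\le i\le C$, let $s_i=\eta(i-1)/(C-1)$, and define $r_i$ by $(1-r_i)(1-s_i)=1-\eta$. Note that $r_C=s_1=0$.

First visit the classes $C-1,\dots,1$, flipping $i$ to $i+1$ with probability $r_i$. Then visit $C,\dots,2$, flipping $i$ to $i+1$ with probability $s_i$. No label moves twice within a sweep. Hence $A_{ii}=1-\eta$ and $\operatorname{err}_i(A)=A_{i,i+2}=r_is_{i+1}$.

The Cauchy–Schwarz inequality gives $\sqrt{r_is_i}+\sqrt{1-\eta}\le1$. Since $r_i\le\eta$, we conclude that $r_is_{i+1}\le t^2+\eta^2/(C-1)$.

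**Proof of (9).** We use the following theorem ([15]; see also Eq. (1.7) of [16]). Over independent real random variables $\tau_1,\dots,\tau_C$ with no ties, the minimum of $\max_iP(\tau_i<\tau_{i+1})$ is $\kappa_C=1/(4\cos^2(\pi/(C+2)))$. Implied constants below may depend on $C$.

For the lower bound, it suffices to consider chains with $\operatorname{err}(A)\le\eta^2$. The determinant of a step is one minus its flip rate. So the flip rates of all steps sum to at most $-\log\det A=O(\eta)$. It follows that $A=I+\sum_k(A_k-I)+O(\eta^2)$, and hence
$$\sigma_i:=\sum_k(A_k)_{i,i+1}=\eta+O(\eta^2).$$
Take independent $\tau_i$ with $P(\tau_i=k)=(A_k)_{i,i+1}/\sigma_i$. There are no ties, because each step changes one class. Counting only the paths $i\to i+1\to i+2$ gives
$$\operatorname{err}_i(A)\ge A_{i,i+2}\ge\det(A)\,\sigma_i\sigma_{i+1}\,P(\tau_i<\tau_{i+1}).$$
For some $i$, this is at least $\kappa_C\eta^2(1-O(\eta))$.

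For the upper bound, fix $\varepsilon>0$. Discretize optimal variables to obtain $\tau_i$ with finite disjoint supports and $P(\tau_i<\tau_{i+1})\le\kappa_C+\varepsilon$. Go through all their values in increasing order. At a value $x$ of $\tau_i$, flip $i$ to $i+1$ with probability $1-(1-\eta)^{P(\tau_i=x)}$.

Label $i$ then never moves with probability exactly $1-\eta$. It moves at least twice with probability $\eta^2P(\tau_i<\tau_{i+1})+O(\eta^3)$, which bounds $\operatorname{err}_i(A)$. Let $\eta\to0$ and then $\varepsilon\to0$. ∎

### F. Proof of Theorem 6

**Construction.** Fix an order of the classes. For $i=C,\dots,1$, define successively
$$x_{ij}=\frac{T_{ij}}{1-y_{ji}}\quad(j>i),\qquad x_i=\sum_{j>i}x_{ij},\qquad y_{ik}=\frac{T_{ik}}{1-x_i}\quad(k<i).$$
We claim that $x_i\le\rho$ and $\sum_ky_{ik}\le\eta$. Assume this for all larger indices, and let $a=\sum_{j>i}T_{ij}$. Then $x_i\le a/(1-\eta)\le\rho$, and
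$$\sum_{k<i}y_{ik}\le\frac{\eta-a}{1-a/(1-\eta)}\le\eta.$$

Let $M$ and $N$ be the upper and lower triangular stochastic matrices with off-diagonal entries $x_{ij}$ and $y_{ik}$. Each is a chain of at most $C-1$ steps, obtained by visiting its rows in decreasing and increasing order, respectively. For $A=MN$, direct multiplication gives
$$\mathbf e_i^\top(A-T)=\sum_{j>i}\ \sum_{k<j,\ k\ne i}x_{ij}y_{jk}(\mathbf e_k-\mathbf e_j)^\top.$$
The sum is empty when $C=2$. In general,
$$x_{ij}y_{jk}\le\frac{T_{ij}T_{jk}}{(1-\eta)(1-\rho)}=\frac{T_{ij}T_{jk}}{1-2\eta}.$$
In a uniformly random order, $j$ is the largest of three distinct classes $i,j,k$ with probability $1/3$. Hence $\mathbb E\operatorname{err}_i(A)\le\eta^2/(3(1-2\eta))$ for every $i$. Some order therefore satisfies the prior-weighted bound.

**Lower bound.** Every chain satisfies Goodman's inequality $\det A\le\prod_iA_{ii}$ [10]. Indeed, $A_{ii}\ge\prod_k(A_k)_{ii}$, and the determinant of each step is the product of its diagonal entries.

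Let $C=3$, $b_i=A_{i,i+1}$, $c_i=A_{i,i+2}$ and $E=\sum_i\operatorname{err}_i(A)$. We may assume $E\le\eta^2$, so that $b_i\ge\eta(1-\eta)$. Expanding the determinant in Goodman's inequality gives
$$b_1b_2b_3\le\sum_iA_{ii}\,b_{i+1}c_{i+2}.$$
Divide by $b_1b_2b_3$, and use $A_{ii}\le1$ and $c_i\le\operatorname{err}_i(A)$. This yields $E\ge\eta^2(1-\eta)^2$, as required. ∎
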